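# Learning Heterogeneous Markov Random Fields on Any Graph at the Information Rate of the Weakest Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise exponential Markov random fields (PE-MRFs) describe the dependence among variables of mixed types. Park, Hallac, Boyd and Leskovec showed that the group graphical lasso recovers the graph of such a model if its separators are singletons and an incoherence condition holds. We remove both conditions and obtain the optimal dependence on the signal, up to logarithms. For potentials with exponential tails, our algorithm recovers any graph on $p$ nodes from $\tilde O(\mathrm{poly}(R,m)\,\mathcal I^{-1}\log p)$ samples. Here $\mathcal I$ is the smallest efficient Fisher information of an edge, $R$ is the width of the model, and $m$ is the dimension of the potentials. The bound has no factor exponential in the width, and it requires no eigenvalue condition or degree bound. Under bounded second moments alone, $O(\log p)$ samples still suffice. The algorithm makes one pass over the data, at a cost per sample that is cubic in $p$. Its analysis bounds the bias of a swap statistic by the regret of an online learner.

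## 1 Introduction

Markov random fields record which variables in a large system interact directly. In many applications these variables have different types. A clinical database, for instance, may hold real-valued measurements, counts of visits, and indicators of rare diagnoses. The *pairwise exponential Markov random field* (PE-MRF) of Park et al. [15] covers such data with a single model.

The main theorem of [15, Theorem 5.2] states that the group graphical lasso is sparsistent, meaning that it recovers the true graph. It assumes singleton separators, incoherence, and bounded fourth moments of the node potentials. The first assumption already excludes a cycle of length four. Other methods handle arbitrary graphs, but outside special families they assume eigenvalue conditions, pay exponentially in the total interaction strength at a node (the *width*), or pay the inverse square of the information in an edge.

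In this paper, we show that none of these costs is needed. Let $\mathcal I$ be the smallest Fisher information that a sample carries about an edge when the rest of the model is unknown. Let $R$ bound the width, $\beta\le R$ the strength of a single edge, and $m$ the dimension of a node potential. For every PE-MRF whose potentials have exponential tails, we recover the graph in polynomial time from

$$n=\tilde O\Big(\frac{\beta^4R^2m^2}{\mathcal I}\,\log p\Big)$$

samples, where $\tilde O$ hides a power of $\log(eR/\mathcal I)$.

The difficulty is that an edge may be visible only on a rare event, on which both of its endpoints are uncertain. A regression that is accurate on average can be wrong on that event. We therefore compare each observation with a simulated one, and train the simulator with weights equal to the influence of that comparison on the test statistic.

**Summary of Contributions.**

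- We give a one-pass algorithm with closed-form updates for arbitrary PE-MRFs.
- We prove sparsistency on every graph, with a sample size that is polynomial in the width and, for light tails, nearly linear in the inverse edge information (Theorem 5.2 and Corollary 6.1).
- We bound the distance to the true edge parameters. The error bound in [15] concerns a Gaussian surrogate.
- We show that the dependence on the information and on $p$ is optimal up to a logarithmic factor (Proposition 5.3).

### 1.1 Related Work on Structure Learning

To our knowledge, no earlier polynomial-time method attains this rate for general heterogeneous models. We review the closest results below.

**Heterogeneous Models.** The restriction on separators in [15] comes from the inverse covariance theory of Loh and Wainwright [12]. Node-wise likelihood methods allow other graphs, but assume incoherence [20, 26] or sparse eigenvalue bounds [27]. We place no condition on the information at non-edges.

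**Bounded Width.** Beginning with Bresler [2], such conditions were removed for discrete models [10, 23, 24, 25] and for bounded continuous variables [16]. The resulting sample bounds are at least exponential in the width or the degree. For Ising models with smallest coupling $\alpha$, the best polynomial-time bound we know of is $e^{6R}\alpha^{-2}\log p$, up to factors polynomial in the degree [13, 23]. Recent work treats learning from low-order moments [9], again at an exponential cost in the width, and score matching for polynomial energies [18].

**Beyond Bounded Width.** For Ising models, the worst-case local field can be replaced by a typical one [5, 7]. Analyses of this kind bound an excess risk by a multiple of $R\sqrt{\log p/n}$. Omitting an edge increases the conditional log-loss by at least its conditional mutual information $I$, so this route asks for order $R^2I^{-2}\log p$ samples. For bounded $\beta$, Corollary 6.2 replaces $I^{-2}$ by $I^{-1}\log(e+1/I)$. In the Gaussian case, rates linear in the inverse information are known, either with polynomial dependence on a matrix norm [3] or by exhaustive search [14].

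**Origins of the Techniques.** We borrow the use of simulated points from noise-contrastive estimation [8], conditioning on unordered pairs from [11, 27], and model-dependent rejection from local case-control sampling [6]. Klivans and Meka [10] applied multiplicative weights to structure learning. Statistics whose bias is of second order in the nuisance errors are standard in doubly robust inference [17, 21], as is fitting the nuisance so as to reduce that bias [19, 22]. Our regret and self-normalization bounds are also standard [1, 4]. The new steps are the bias inequality of Lemma 3.2 and its combination with leverage weights in Lemma 5.1.

## 2 Problem Setup

We observe $n$ independent samples of $X=(X_1,\dots,X_p)$, where $p\ge2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and identify a matrix with the vector of its entries when convenient. For a vector $G$ with blocks $G_j$, let $\|G\|_{1,2}=\sum_j\|G_j\|$ and $\|G\|_{\infty,2}=\max_j\|G_j\|$. For $A\succeq0$, let $\|x\|_A^2=x^TAx$.

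### 2.1 Pairwise Exponential Models and Edge Information

Node $r$ has a known base measure $\nu_r$ and a known potential $B_r=B_r(x_r)\in\mathbf R^{m_r}$, with $m_r\le m$. A PE-MRF has density

$$p(x)\propto\exp\Big\{\sum_r\big(\theta_r^TB_r+B_r^T\Theta_{rr}B_r\big)+\sum_{s<t}B_s^T\Theta_{st}B_t\Big\}\tag{1}$$

with respect to $\bigotimes_r\nu_r$. We set $\Theta_{ts}=\Theta_{st}^T$. This is the model of [15], with each pair counted once. The edge set is $E=\{(s,t):s<t,\ \Theta_{st}\ne0\}$.

The *window* of node $r$ is $W_r=\{x_r:\|B_r(x_r)\|\le1\}$. Rescaling $B_r$ only reparametrizes (1), so the user can choose the size of the window. We require $\nu_r(W_r)>0$. This measure is finite because (1) is integrable. We call the model *bounded* if every window is the whole domain.

For a pair $(s,t)$, let $Z$ collect the other $p-2$ variables, and let $\mathcal W=\{X_s\in W_s,\ X_t\in W_t\}$.

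**Definition.** For $U\in\mathbf R^{m_s\times m_t}$, let

$$\kappa_{st}(U)=\mathbf E\min_{\|\mu\|,\|\mu'\|\le1}\mathbf E\Big[\mathbb 1_{\mathcal W}\big((B_s-\mu)^TU(B_t-\mu')\big)^2\,\Big|\,Z\Big].$$

The *edge information* is $\kappa_{st}=\kappa_{st}(\Theta_{st})$.

The inner expectation is continuous in $(\mu,\mu')$, so minimizers can be chosen as measurable functions of $Z$. A related quantity, which does not involve windows, is

$$\mathcal I_{st}=\inf_{f,f'}\mathbf E\Big[\big(B_s^T\Theta_{st}B_t-f(X_{\setminus t})-f'(X_{\setminus s})\big)^2\Big].$$

This is the efficient Fisher information for a scalar multiplier of the edge potential, when every factor that omits $s$ or $t$ is a nuisance. In a Gaussian MRF with partial correlation $\rho$, it equals $\rho^2/(1+\rho^2)$.

### 2.2 Examples of Edge Information

The next proposition relates $\kappa_{st}$ to familiar measures of signal. Let $\pi_r$ be $\nu_r$ restricted to $W_r$ and normalized. Define the local field

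$$F_s=\Big\|\theta_s+\sum_{r\ne s,t}\Theta_{sr}B_r\Big\|+\|\Theta_{ss}\|+\|\Theta_{st}\|,$$

and define $F_t$ symmetrically.

**Proposition 2.1**

1. *In a bounded model, $\kappa_{st}\ge\mathcal I_{st}$ and $\kappa_{st}\ge e^{-4\|\Theta_{st}\|}I(X_s;X_t\mid Z)$.*
2. *In any model with $\mathbf{Cov}_{\pi_r}[B_r]\succeq c_0I$ for $r=s,t$,*

$$\kappa_{st}(U)\ge c_0^2\,\mathbf{Pr}[\mathcal W]\,e^{-2\mathbf E[F_s+F_t\mid\mathcal W]}\,\|U\|^2.$$

*Proof.* Let $Y=(B_s-\mu)^T\Theta_{st}(B_t-\mu')$, with the minimizing centers. It differs from the edge potential by a function of $X_{\setminus t}$ plus a function of $X_{\setminus s}$. Hence $\mathbf EY^2\ge\mathcal I_{st}$, which is the first inequality.

Now fix $Z$. Let $P$ be the conditional law of $(X_s,X_t)$, let $P'$ be the product of its marginals, and let $\lambda=dP'/dP$. The conditional density satisfies

$$P(x,y')P(x',y)\le e^{4\|\Theta_{st}\|}P(x,y)P(x',y').$$

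Integrating over $(x',y')$ gives $\lambda\le e^{4\|\Theta_{st}\|}$. The function $\log\lambda+Y$ is a sum of bounded functions of one variable each, so it has the same mean under $P$ and $P'$. The symmetrized divergence is therefore

$$\mathcal J=\mathbf E_P[(\lambda-1)\log\lambda]=\mathbf E_P[Y(1-\lambda)].$$

Since $(\lambda-1)^2\le\max(1,\lambda)(\lambda-1)\log\lambda$, Cauchy–Schwarz gives $\mathcal J^2\le e^{4\|\Theta_{st}\|}\mathcal J\,\mathbf E_PY^2$. Use $\mathrm{KL}(P\|P')\le\mathcal J$ and average over $Z$.

For the second statement, condition on $Z$ and $\mathcal W$. The density of $(X_s,X_t)$ with respect to $\pi_s\otimes\pi_t$ is then at least $e^{-2(F_s+F_t)}$. Under $\pi_s\otimes\pi_t$, the second moment of $(B_s-\mu)^TU(B_t-\mu')$ is $\mathbf{Tr}(U^TM_sUM_t)$, where the second moment matrices $M_s,M_t$ of the two factors dominate $c_0I$. Thus $\kappa_{st}(U)\ge c_0^2\|U\|^2\,\mathbf E[\mathbb 1_{\mathcal W}e^{-2(F_s+F_t)}]$, and Jensen's inequality finishes the proof. ∎

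## 3 Learning the Structure: Contrastive Swap Approach

We test each pair $(s,t)$ separately. Write $\Theta=\Theta_{st}$, $u=B_s(X_s)$ and $v=B_t(X_t)$. Collect the remaining statistics that involve $s$ or $t$ into $2p$ blocks,

$$T(X_s,X_t,Z)=\big(u,\ uu^T,\ (uB_r^T)_{r\ne s,t},\ v,\ vv^T,\ (vB_r^T)_{r\ne s,t}\big).$$

Let $\vartheta^*$ hold the corresponding parameters of (1). Given $Z$, the pair $(X_s,X_t)$ has density proportional to $\exp\{\langle\vartheta^*,T\rangle+u^T\Theta v\}$.

### 3.1 One Round of Comparison

A round takes a fresh sample, a guess $\vartheta$ for $\vartheta^*$, a radius $b$, and a matrix $\Psi$ with $\|\Psi\|\le b$.

1. Draw *decoys* $(X_s',X_t')$ from the density proportional to $\exp\langle\vartheta,T(\cdot,\cdot,Z)\rangle$ on $W_s\times W_t$. This density is a product, so the two draws are independent. Let $u',v',T'$ be the statistics of the decoys.
2. Form
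$$g=\frac{T-T'}2,\qquad h=\frac{uv^T-u'v'^T}2,\qquad \xi=\frac{(u-u')(v-v')^T}4.$$
3. Outside $\mathcal W$, discard the round. On $\mathcal W$, keep it with probability $\exp\{-\langle\Psi,h\rangle-b\}$. In a discarded round, reset $g,h,\xi$ to zero.

On $\mathcal W$ we have $\|h\|,\|\xi\|\le1$, so the probability in step 3 lies in $[e^{-2b},1]$. The round carries information however poor the guesses are.

**Lemma 3.1** *For all $\vartheta$, $\Psi$ and $U$, we have $\mathbf E\langle U,\xi\rangle^2\ge e^{-2b}\kappa_{st}(U)/16$.*

*Proof.* The left side is at least $\frac{e^{-2b}}{16}\mathbf E[\mathbb 1_{\mathcal W}((u-u')^TU(v-v'))^2]$. Given $Z$, the decoys are independent of $(X_s,X_t)$, and $\|u'\|,\|v'\|\le1$. Condition on $Z$ and the decoys, and apply the definition of $\kappa_{st}(U)$. ∎

### 3.2 Upper Bound on the Bias

For the analysis, we hide which point is the decoy. Draw independent uniform signs $\sigma,\sigma'$. Let $(y_s^+,y_s^-)$ equal $(X_s,X_s')$ if $\sigma=1$, and $(X_s',X_s)$ otherwise. Define $(y_t^+,y_t^-)$ from $\sigma'$ in the same way. Let $\mathcal G$ be generated by $Z$, the indicator that the round is kept, and, if it is kept, the four points $y_s^\pm,y_t^\pm$.

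Put $\varepsilon=\sigma\sigma'$. Then $\xi=\varepsilon\bar\xi$, where $\bar\xi$ is $\mathcal G$-measurable. Define

$$J=\langle\Theta,\bar\xi\rangle,\qquad \ell=\langle\vartheta^*-\vartheta,g\rangle+\langle\Theta-\Psi,h\rangle.$$

**Lemma 3.2** *For all $\vartheta$ and $\Psi$,*

$$\big|\mathbf E[\varepsilon\mid\mathcal G]-\tanh J\big|\le\mathbf E[\ell\mid\mathcal G].$$

*Proof.* Both sides vanish in a discarded round. Given $Z$ and the event that the round is kept, $(X_s,X_s',X_t,X_t')$ has a density on $W_s^2\times W_t^2$ proportional to

$$\exp\big\{\langle\vartheta^*,T\rangle+u^T\Theta v+\langle\vartheta,T'\rangle-\langle\Psi,h\rangle\big\}.$$

Let $\bar u=(u+u')/2$ and $\bar v=(v+v')/2$. Then

$$uv^T=\bar u\bar v^T+h+\xi,\qquad h=\tfrac12(u-u')\bar v^T+\tfrac12\bar u(v-v')^T.$$

The exponent therefore equals

$$\tfrac12\langle\vartheta^*+\vartheta,T+T'\rangle+\bar u^T\Theta\bar v+\ell+J\sigma\sigma'.$$

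No block of $T$ involves both $X_s$ and $X_t$. Hence the first two terms are invariant under each of the two swaps, and $\ell=a\sigma+a'\sigma'$ for some $\mathcal G$-measurable $a,a'$. By Bayes' rule, the law of $(\sigma,\sigma')$ given $\mathcal G$ is proportional to $\exp(a\sigma+a'\sigma'+J\sigma\sigma')$.

Let $x=a+a'$, $y=a-a'$ and $N=e^J\cosh x+e^{-J}\cosh y$. Summing over the four sign patterns gives

$$\mathbf E[\varepsilon\mid\mathcal G]-\tanh J=\frac{\cosh x-\cosh y}{N\cosh J},\qquad \mathbf E[\ell\mid\mathcal G]=\frac{e^Jx\sinh x+e^{-J}y\sinh y}{N}.$$

Comparing power series shows that $0\le\cosh x-1\le\frac12x\sinh x$. Thus $|\cosh x-\cosh y|\le\frac12(x\sinh x+y\sinh y)$. The claim follows because $1/(2\cosh J)\le\min(e^J,e^{-J})$. ∎

The quantity $\ell$ is the instantaneous regret of the guesses in an online *linear* problem. The inequality also survives multiplication by any nonnegative $\mathcal G$-measurable weight. An online learner can therefore control the bias on exactly the rounds that matter.

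## 4 Online Algorithm

The algorithm takes a width bound $R\ge1$, a clipping level $L\ge1$, a tail bound $\tau\ge0$, a ridge parameter $\gamma>0$, and $\delta\in(0,1)$. Set

$$\Lambda=\log\frac{4p^2}\delta,\qquad D=m^2\log\Big(e+\frac1\gamma\Big),\qquad \eta=\sqrt{\frac{2\Lambda}D},$$

$$\Delta=23RL\sqrt{\Lambda D}+8R\tau\sqrt{n/\gamma}.\tag{2}$$

For a block vector $G$, let $\Phi(G)=\log\sum_j\cosh\|G_j\|$. Block $j$ of $\nabla\Phi(G)$ has the direction of $G_j$ and norm $\sinh\|G_j\|/\sum_i\cosh\|G_i\|$. In particular, $\|\nabla\Phi\|_{1,2}\le1$.

For each pair, start from $G_0=0$ (with $2p$ blocks), $H_0=S_0=0\in\mathbf R^{m_sm_t}$ (one block each), and $A_0=n\gamma I$. For $k=1,\dots,n$, perform the following updates.

**Guess Update.** Run a round on sample $k$ with

$$\vartheta_k=2R\,\nabla\Phi(\eta G_{k-1}),\qquad \Psi_k=b\,\nabla\Phi(\eta H_{k-1}).$$

It returns $g_k,h_k,\xi_k$. Let $\tilde g_k$ be $g_k$ with every $B_r$, $r\ne s,t$, replaced by its projection onto the ball of radius $L$. Then $\|\tilde g_k\|_{\infty,2}\le L$.

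**Weight Update.** Treating $\xi_k$ as a vector, set

$$A_k=A_{k-1}+\xi_k\xi_k^T,\qquad \omega_k=\|\xi_k\|_{A_k^{-1}}.$$

**Sum Update.** Set

$$S_k=S_{k-1}+\xi_k,\qquad G_k=G_{k-1}+\omega_k\tilde g_k/L,\qquad H_k=H_{k-1}+\omega_kh_k.$$

**Output.** To learn the graph, use $b=1$, and put $(s,t)$ in $\hat E$ if

$$\|S_n\|_{A_n^{-1}}+\|H_n\|>\Delta.\tag{3}$$

To learn the parameters, given a bound $\|\Theta_{st}\|\le\beta$, make a second pass with $b=\beta$ and solve the convex problem

$$\hat\Theta_{st}\in\operatorname*{argmin}_{\|U\|\le\beta}\mathcal L(U),\qquad \mathcal L(U)=\sum_k\log\cosh\langle U,\xi_k\rangle-\langle U,S_n\rangle.\tag{4}$$

With $b=1$, the guess $\Psi_k$ cannot reach a strong edge parameter. The term $\|H_n\|$ in (3) detects any bias that this causes, and so graph recovery avoids a factor exponential in $\beta$.

**Lemma 4.1** *On every run, $\sum_k\omega_k^2\le\log(\det A_n/\det A_0)\le D$. If $\|\vartheta^*\|_{1,2}\le2R$ and $b\le R$, then $\tilde\ell_k=\langle\vartheta^*-\vartheta_k,\tilde g_k\rangle+\langle\Theta-\Psi_k,h_k\rangle$ satisfies*

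$$\sum_k\omega_k\tilde\ell_k\le3RL\sqrt{2\Lambda D}+(\|\Theta\|-b)\|H_n\|.$$

*Proof.* We have $\det A_{k-1}=(1-\omega_k^2)\det A_k$, so $\omega_k^2\le\log(\det A_k/\det A_{k-1})$. Summing and using $A_n\preceq(n\gamma+n)I$ proves the first claim.

The Hessian of $x\mapsto\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|\le\cosh\|x\|$. Hence $y^T\nabla^2\Phi\,y\le\|y\|_{\infty,2}^2$. With $M\le2p$ blocks, we also have $\Phi(0)=\log M$ and $\Phi(G)\ge\|G\|_{\infty,2}-\log2$.

Let $y_1,\dots,y_n$ have partial sums $Y_k$ and satisfy $\sum_k\|y_k\|_{\infty,2}^2\le D$. Summing the second-order Taylor bounds for $\Phi(\eta Y_k)-\Phi(\eta Y_{k-1})$ gives

$$\|Y_n\|_{\infty,2}-\sum_k\langle\nabla\Phi(\eta Y_{k-1}),y_k\rangle\le\frac{\log 2M}\eta+\frac{\eta D}2\le\sqrt{2\Lambda D}.$$

Taking $y_k=\omega_k\tilde g_k/L$ and then $y_k=\omega_kh_k$, we obtain

$$\sum_k\omega_k\langle\vartheta^*-\vartheta_k,\tilde g_k\rangle\le2RL\sqrt{2\Lambda D},$$

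$$\sum_k\omega_k\langle\Theta-\Psi_k,h_k\rangle\le(\|\Theta\|-b)\|H_n\|+b\sqrt{2\Lambda D}.$$

Adding these bounds proves the second claim. ∎

**Algorithmic Complexity.** With rank-one updates of $A_k^{-1}$, a round costs $O(pm^2+m^4)$ operations and two draws. Computing $\hat E$ therefore costs $O(np^3)$ for fixed $m$. Each draw comes from a known single-node family restricted to its window, and the joint partition function is never needed. We treat these draws as exact. An error of $\epsilon$ in total variation per draw would add at most $np^2\epsilon$ to the failure probability of a pass.

## 5 Sparsistency

We now show that the test (3) recovers the graph.

**Notation.** Let $\mathcal F_k$ contain everything generated in the first $k$ rounds, including the auxiliary signs. Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and the $\sigma$-field $\mathcal G$ of round $k$, and write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal G_k]$. Since $\xi_k\xi_k^T=\bar\xi_k\bar\xi_k^T$, the weight $\omega_k$ is $\mathcal G_k$-measurable. Define

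$$V=\sum_k\xi_k\xi_k^T,\qquad S^*=\sum_k\bar\xi_k\tanh J_k=\sum_k\xi_k\tanh\langle\Theta,\xi_k\rangle.$$

**Assumptions.** We describe the model by three bounds.

1. Width: $\|\theta_r\|+\sum_{t=1}^p\|\Theta_{rt}\|\le R$ for all $r$, and $\|\Theta_{st}\|\le\beta$ for all $s\ne t$, where $1\le\beta\le R$.
2. Tails: $\mathbf E(\|B_r\|-L)_+\le\tau$ for all $r$.
3. Signal: every edge has $\kappa_{st}\ge\max\{\kappa,\gamma\|\Theta_{st}\|^2\}$, where $\kappa>0$ and $\gamma\ge\kappa/\beta^2$.

Bounded models satisfy Assumption 2 with $L=1$ and $\tau=0$. In Assumption 3 the choice $\gamma=\kappa/\beta^2$ is always available, so the only requirement is that $\kappa_{st}\ge\kappa$ on edges.

**Concentration Tools.** Suppose that $Y_k\in[0,1]$ is adapted, with conditional means $\bar Y_k$. Then each of the inequalities

$$\sum_kY_k\le2\sum_k\bar Y_k+x,\qquad \sum_kY_k\ge\frac12\sum_k\bar Y_k-x\tag{5}$$

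holds with probability at least $1-e^{-x}$. This follows from Markov's inequality, because $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

We also use the self-normalized bound of [1, Theorem 1]. Let the vectors $x_k$ be predictable, let the scalars $z_k$ be conditionally $1$-sub-Gaussian martingale differences, and let $A_n=A_0+\sum_kx_kx_k^T$ with $A_0\succ0$ fixed. With probability at least $1-e^{-x}$,

$$\Big\|\sum_kz_kx_k\Big\|_{A_n^{-1}}^2\le\log\frac{\det A_n}{\det A_0}+2x.\tag{6}$$

**Lemma 5.1** *Suppose that Assumptions 1 and 2 hold, $1\le b\le R$, and $n\gamma\ge\Lambda$. For each pair, with probability at least $1-3e^{-\Lambda}$,*

$$\|S_n-S^*\|_{A_n^{-1}}\le\Delta+(\|\Theta\|-b)\|H_n\|.\tag{7}$$

*Proof.* Let $d_k=|\mathbf E_k\varepsilon_k-\tanh J_k|$. Since $A_n\succeq A_k$, we have $\|\bar\xi_k\|_{A_n^{-1}}\le\omega_k$, and so

$$\|S_n-S^*\|_{A_n^{-1}}\le\Big\|\sum_k(\varepsilon_k-\mathbf E_k\varepsilon_k)\bar\xi_k\Big\|_{A_n^{-1}}+\sum_k\omega_kd_k.\tag{8}$$

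We bound the right side on three events, each of probability at least $1-e^{-\Lambda}$.

*Noise.* By (6) for the filtration $(\mathcal G_k)$, and by Lemma 4.1, the first term of (8) is at most $\sqrt{D+2\Lambda}\le\sqrt{3\Lambda D}$.

*Clipping.* We have $\|\vartheta^*-\vartheta_k\|_{1,2}\le4R$. It follows that $|\tilde\ell_k|\le4RL+\beta+b\le6RL$, and that

$$|\ell_k-\tilde\ell_k|\le\zeta_k:=\sum_{r\ne s,t}c_{kr}\big(\|B_r(X_r^k)\|-L\big)_+.$$

Here $X^k$ is sample $k$, and $c_{kr}$ is the sum of the norms of the two blocks of $\vartheta^*-\vartheta_k$ indexed by $r$. These coefficients are $\mathcal F_{k-1}$-measurable and sum to at most $4R$. Thus $\zeta_k$ is $\mathcal G_k$-measurable, and $\mathbf E[\zeta_k\mid\mathcal F_{k-1}]\le4R\tau$.

Lemma 3.2 gives $d_k\le\mathbf E_k\tilde\ell_k+\zeta_k$. We also have $d_k\le2\le\mathbf E_k\tilde\ell_k+8RL$. Hence

$$d_k\le\mathbf E_k\tilde\ell_k+\min(\zeta_k,8RL).\tag{9}$$

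Apply (5) to $\min(\zeta_k/(8RL),1)$, and use $\omega_k\le(n\gamma)^{-1/2}$. This gives

$$\sum_k\omega_k\min(\zeta_k,8RL)\le\frac{8Rn\tau+8RL\Lambda}{\sqrt{n\gamma}}\le8R\tau\sqrt{n/\gamma}+8RL\sqrt{\Lambda D}.$$

*Regret.* By Hoeffding's lemma, $\omega_k(\mathbf E_k\tilde\ell_k-\tilde\ell_k)$ is sub-Gaussian given $\mathcal G_k$, with variance proxy $(6RL\omega_k)^2$. These proxies sum to at most $(6RL)^2D$ on every run. The exponential supermartingale bound and Lemma 4.1 give

$$\sum_k\omega_k\mathbf E_k\tilde\ell_k\le\sum_k\omega_k\tilde\ell_k+6RL\sqrt{2\Lambda D}\le9RL\sqrt{2\Lambda D}+(\|\Theta\|-b)\|H_n\|.$$

Insert these bounds into (8) and (9). Since $\sqrt3+8+9\sqrt2<23$, we obtain (7). ∎

**Theorem 5.2** *There are absolute constants $c,C>0$ with the following property. Let a PE-MRF on any graph satisfy Assumptions 1–3 with $\tau\le c\kappa/(R\beta^3)$, and let*

$$n\ge C\,\frac{\beta^4R^2L^2m^2}{\kappa}\,\log\Big(e+\frac1\gamma\Big)\log\frac{4p^2}{\delta}.\tag{10}$$

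*Then, with probability at least $1-\delta$:*

1. *The graph is recovered exactly, that is, $\hat E=E$.*
2. *Every pair with $\kappa_{st}(U)\ge\gamma\|U\|^2$ for all $U$ satisfies*

$$\|\hat\Theta_{st}-\Theta_{st}\|\le513\,e^{4\beta}\frac{\Delta}{\sqrt{n\gamma}}=513\,e^{4\beta}R\Big(23L\sqrt{\frac{\Lambda D}{n\gamma}}+\frac{8\tau}\gamma\Big).$$

*Proof.* Since $\gamma\ge\kappa/\beta^2$, the hypotheses give

$$\Delta\le\Big(\frac{23}{\sqrt C}+8c\Big)\frac{\sqrt{n\kappa}}{\beta^2}.$$

For $c$ small enough and $C$ large enough, we therefore have

$$1026\,\beta^2\Delta<\sqrt{n\kappa},\qquad n\kappa\ge3840\,\beta^2\Lambda,\qquad n\gamma\ge\Lambda.\tag{11}$$

For each pair and each of the two passes, we use (7) and at most one further event, which fails with probability at most $e^{-\Lambda}$. The total failure probability is at most $8\binom p2e^{-\Lambda}\le\delta$.

*Non-edges.* Take $b=1$. If $\Theta=0$, then $S^*=0$, and (7) reads $\|S_n\|_{A_n^{-1}}+\|H_n\|\le\Delta$. The pair is not selected.

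*Edges.* Take $b=1$, and let $Q=\sum_kJ_k^2=\|\Theta\|_V^2$. Apply (5) to $J_k^2/\beta^2$, and use Lemma 3.1 conditionally on $\mathcal F_{k-1}$. With probability at least $1-e^{-\Lambda}$,

$$Q\ge\frac{n\kappa_{st}}{32e^2}-\beta^2\Lambda\ge\frac{n\kappa_{st}}{240}-\frac{n\kappa_{st}}{3840}=\frac{n\kappa_{st}}{256}.$$

Assumption 3 then gives

$$\|\Theta\|_{A_n}^2=n\gamma\|\Theta\|^2+Q\le n\kappa_{st}+Q\le257\,Q.$$

Since $|J_k|\le\beta$ and $\tanh x\ge x/(1+x)$ for $x\ge0$, we also have $\langle\Theta,S^*\rangle=\sum_kJ_k\tanh J_k\ge Q/(2\beta)$. By Cauchy–Schwarz and (11),

$$\|S^*\|_{A_n^{-1}}\ge\frac{\langle\Theta,S^*\rangle}{\|\Theta\|_{A_n}}\ge\frac{\sqrt Q}{2\beta\sqrt{257}}\ge\frac{\sqrt{n\kappa}}{513\,\beta}>2\beta\Delta.$$

If the pair were not selected, then (7) would give

$$\|S^*\|_{A_n^{-1}}\le\|S_n\|_{A_n^{-1}}+(\beta-1)\|H_n\|+\Delta\le(\beta+1)\Delta\le2\beta\Delta.$$

This contradiction proves the first statement.

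*Parameters.* Take $b=\beta$. If $n\gamma<400e^{4\beta}\Lambda D$, the claimed bound exceeds $2\beta$ and holds trivially. Otherwise, let $\epsilon^2=e^{-2\beta}\gamma/64$. For a fixed unit vector $U$, Lemma 3.1 and (5) give $\|U\|_V^2\ge n\epsilon^2$ with probability at least $1-e^{-n\epsilon^2}$.

The unit sphere has an $(\epsilon/2)$-net of size at most $(1+4/\epsilon)^{m^2}\le e^{5\beta D}$. Since $n\epsilon^2\ge\Lambda+5\beta D$, the bound holds on the whole net with probability at least $1-e^{-\Lambda}$. Because $\|\cdot\|_V\le\sqrt n\,\|\cdot\|$, every unit vector then has $\|U\|_V\ge\sqrt n\,\epsilon/2$. Hence

$$V\succeq\frac{n\gamma e^{-2\beta}}{256}I,\qquad A_n\preceq257e^{2\beta}V.$$

The objective (4) has gradient $S^*-S_n$ at $\Theta$, and $\|S^*-S_n\|_{A_n^{-1}}\le\Delta$ by (7). Its Hessian dominates $e^{-2\beta}V$ on the feasible ball. For $w=\hat\Theta_{st}-\Theta$, it follows that

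$$0\ge\mathcal L(\hat\Theta_{st})-\mathcal L(\Theta)\ge-\sqrt{257}\,e^\beta\Delta\|w\|_V+\tfrac12e^{-2\beta}\|w\|_V^2.$$

Thus $\|w\|_V\le2\sqrt{257}\,e^{3\beta}\Delta$. Combining this with $\|w\|\le16e^\beta\|w\|_V/\sqrt{n\gamma}$ proves the second statement. ∎

The argument for non-edges uses only Lemma 5.1. False edges are therefore excluded whenever $n\gamma\ge\Lambda$, even if some true edges are too weak to find.

The rate $\kappa^{-1}\log p$ cannot be improved, whether $\kappa$ is small because the edges are weak or because they act only on rare events.

**Proposition 5.3** *Let $p\ge4$ and $0<\kappa\le\gamma\le1/32$. There is a family of PE-MRFs that satisfy Assumptions 1–3 with $R=\beta=L=m=1$ and $\tau=0$, such that any estimator that recovers each of their graphs with probability at least $1/2$ needs*

$$n\ge\frac{\log\binom p2-\log4}{32\,\kappa}.$$

*Proof.* Let $q=\sqrt{8\gamma}\le1/2$ and $\alpha=\sqrt{\kappa/\gamma}\le1$. Take $\nu_r=\mathrm{Bernoulli}(q)$, $B_r(x)=x$, and $P_0=\bigotimes_r\nu_r$. For each pair, let $P_{st}\propto e^{\alpha x_sx_t}P_0$.

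The normalizer $1+q^2(e^\alpha-1)$ lies in $[1,2]$. The single edge of $P_{st}$ therefore has $\kappa_{st}\ge\frac12\alpha^2q^2(1-q)^2\ge\gamma\alpha^2=\kappa$. Bounding the divergence by its symmetrization gives

$$\mathrm{KL}(P_{st}\|P_0)\le\alpha\big(P_{st}[X_sX_t=1]-q^2\big)\le\alpha q^2(e^\alpha-1)\le16\kappa.$$

By Fano's inequality, the average success probability over these models is at most $(16n\kappa+\log2)/\log\binom p2$. ∎

On this family, (10) exceeds the lower bound only by a factor $O(\log(e+1/\gamma))$.

## 6 Consequences

We now express Theorem 5.2 through standard quantities. Below, $C$ denotes an absolute constant that may change between occurrences.

**Exponential Tails.** The first corollary covers unbounded variables, such as Gaussian, Poisson and gamma nodes, in any valid combination with discrete ones. Its tail hypothesis holds, after rescaling, whenever the parameter is interior to the natural parameter space.

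**Corollary 6.1** *Suppose that Assumption 1 holds, $\mathbf Ee^{\|B_r\|}\le2$ for all $r$, and $\mathcal I_{st}\ge\mathcal I$ on every edge, where $0<\mathcal I\le1$. After the potentials are rescaled, (3) recovers the graph with probability at least $1-\delta$ if*

$$n\ge C\,\frac{\beta^4R^2m^2}{\mathcal I}\,\log^{13}\Big(\frac{eR}{\mathcal I}\Big)\log\frac p\delta.$$

*Proof.* Divide each potential by $K=C\log(eR/\mathcal I)$. Assumption 1 then holds with $K^2R$ and $K^2\beta$, and Assumption 2 holds with $L=1$ and $\tau=2e^{-K}$.

In the original units, let $Y=(B_s-\mu)^T\Theta_{st}(B_t-\mu')$, where the minimizing centers have norm at most $K$. As in Proposition 2.1, $\mathbf EY^2\ge\mathcal I$. Outside $\mathcal W$, we have $M:=\max(\|B_s\|,\|B_t\|)>K$ and $|Y|\le4\beta M^2$. Since $\mathbf Ee^M\le4$,

$$\kappa_{st}\ge\mathcal I-16\beta^2\,\mathbf E[M^4\mathbb 1_{M>K}]\ge\mathcal I-O(\beta^2e^{-K/2})\ge\mathcal I/2$$

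when the constant in $K$ is large. For such $K$ we also have $2e^{-K}\le c\mathcal I/(2K^8R\beta^3)$. Apply Theorem 5.2 with $\kappa=\mathcal I/2$ and $\gamma=\kappa/(K^4\beta^2)$. The rescaling contributes $K^{12}$ to (10), and $\log(e+1/\gamma)=O(K)$. ∎

**Conditional Mutual Information.** For bounded models, the signal can also be measured by Shannon information. Only the strength of a single edge then enters exponentially.

**Corollary 6.2** *Let a bounded model satisfy Assumption 1, with $I(X_s;X_t\mid Z)\ge I>0$ on every edge. Then (3) recovers the graph with probability at least $1-\delta$ if*

$$n\ge C\,\frac{e^{5\beta}R^2m^2}{I}\,\log\Big(e+\frac1I\Big)\log\frac p\delta.$$

*Proof.* By Proposition 2.1, we may take $\kappa=e^{-4\beta}I$, $\gamma=\kappa/\beta^2$, $L=1$ and $\tau=0$. Then $\log(e+1/\gamma)\le C\beta\log(e+1/I)$ and $\beta^5\le Ce^\beta$. ∎

**Second Moments.** The last corollary compares most directly with [15, Theorem 5.2]. It drops the separator and incoherence assumptions, and it weakens fourth moments to second moments.

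**Corollary 6.3** *Suppose that Assumption 1 holds, that $\mathbf E\|B_r\|^2\le1/4$ and $\mathbf{Cov}_{\pi_r}[B_r]\succeq c_0I\succ0$ for all $r$, and that $\|\Theta_{st}\|\ge\alpha$ on every edge, where $0<\alpha\le\beta$. Then (3) recovers the graph with probability at least $1-\delta$ once $n\ge C'\log(p/\delta)$, where $C'$ depends only on $R,m,c_0,\alpha$.*

*Proof.* Markov's inequality gives $\mathbf{Pr}[\mathcal W]\ge1/2$. Hence $\mathbf E[\|B_r\|\mid\mathcal W]\le2\,\mathbf E\|B_r\|\le1$, and $\mathbf E[F_s+F_t\mid\mathcal W]\le2R$. By Proposition 2.1, we may take $\gamma=c_0^2e^{-4R}/2$ and $\kappa=\gamma\alpha^2$. Since $(x-L)_+\le x^2/(4L)$, Assumption 2 holds with $\tau=1/(16L)$. Choose $L=\max\{1,R\beta^3/(16c\kappa)\}$ and apply Theorem 5.2. ∎

Any fixed PE-MRF with finite second moments and affinely independent potential coordinates meets these hypotheses after rescaling.

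For bounded models, the same choice of $\gamma$ and $\kappa$ works with $L=1$. Even in the worst case, (10) is then $\mathrm{poly}(R,m,1/c_0)\,e^{4R}\alpha^{-2}\log(p/\delta)$, which has a smaller exponent than the bounds of [13, 23]. If the local fields have bounded mean, Proposition 2.1 gives a constant $\gamma$ at any width. The sample size is then $O(R^2\alpha^{-2}\log(p/\delta))$ for fixed $m$ and $c_0$.

## 7 Conclusion

We have shown that PE-MRFs on arbitrary graphs can be learned in polynomial time without incoherence or eigenvalue conditions on the joint law. For light-tailed potentials, the sample size is nearly linear in the inverse information of the weakest edge and polynomial in the width.

The method has costs. Unlike the group graphical lasso, it needs the individual samples and a single-node sampler, and its cubic cost is paid for each sample. Our bound and that of [15] use different model constants, so ours need not be smaller on every model to which both apply. We have not optimized the absolute constants, and we do not claim that the powers of $R$, $\beta$ and $m$ are optimal. It remains open whether the same rate is attainable in time nearly quadratic in $p$, and whether the factor exponential in $\beta$ can be removed from Corollary 6.2.

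## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[2] G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

[3] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 106, 2011.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] G. Chandrasekaran and A. Klivans. Learning the Sherrington-Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.

[6] W. Fithian and T. Hastie. Local case-control sampling: Efficient subsampling in imbalanced data sets. *The Annals of Statistics*, 42, 2014.

[7] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. In *STOC*, 2024.

[8] M. Gutmann and A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. In *AISTATS*, 2010.

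[9] A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[10] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[11] K.-Y. Liang and J. Qin. Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society: Series B*, 62, 2000.

[12] P.-L. Loh and M. Wainwright. Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. *The Annals of Statistics*, 41, 2013.

[13] A. Lokhov, M. Vuffray, S. Misra, and M. Chertkov. Optimal structure and parameter learning of Ising models. *Science Advances*, 4, 2018.

[14] S. Misra, M. Vuffray, and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In *COLT*, 2020.

[15] Y. Park, D. Hallac, S. Boyd, and J. Leskovec. Learning the network structure of heterogeneous data via pairwise exponential Markov random fields. In *AISTATS*, 2017.

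[16] A. Shah, D. Shah, and G. Wornell. On learning continuous pairwise Markov random fields. In *AISTATS*, 2021.

[17] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48, 2020.

[18] D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, and A. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

[19] E. Smucler, A. Rotnitzky, and J. Robins. A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv preprint, 2019.

[20] W. Tansey, O. H. M. Padilla, A. S. Suggala, and P. Ravikumar. Vector-space Markov random fields via exponential families. In *ICML*, 2015.

[21] E. Tchetgen Tchetgen, J. Robins, and A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97, 2010.

[22] K. Vermeulen and S. Vansteelandt. Bias-reduced doubly robust estimation. *JASA*, 110, 2015.

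[23] M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. In *NIPS*, 2016.

[24] M. Vuffray, S. Misra, and A. Lokhov. Efficient learning of discrete graphical models. In *NeurIPS*, 2020.

[25] S. Wu, S. Sanghavi, and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In *NeurIPS*, 2019.

[26] E. Yang, P. Ravikumar, G. Allen, and Z. Liu. Graphical models via univariate exponential family distributions. *JMLR*, 16, 2015.

[27] Z. Yang, Y. Ning, and H. Liu. On semiparametric exponential family graphical models. *JMLR*, 19, 2018.
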